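# The Price of Robustness in Unsupervised Domain Adaptation: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to obtain adversarial robustness on an unlabeled target domain is to adapt an ordinary classifier and let it teach a robust student. We determine how much error this conversion must add in the worst case. Suppose the teacher has clean target error at most $\tau$, and a given class contains a classifier with robust target error at most $\eta$. We study the expected robust error of a student that is drawn at random once and then shown to the attacker.

For two classes and unlimited unlabeled data, we find the minimax error exactly. It equals $\min\{1/2,\ \tau+\sqrt{\eta\tau/2}+\theta\eta\}$, where $\theta\in[1/2,1]$ is given by an explicit variational formula. With an unrestricted number of classes and $\tau\le1/2$, it is $\tau+\Theta(\eta+\sqrt{\eta\tau})$. By contrast, adversarial training on pseudo labels can have error arbitrarily close to $\min\{1,2\tau\}$ even when $\eta=0$. The upper bounds hold for arbitrary perturbation sets and have finite-sample versions for every robustly learnable class. The lower bounds apply to all adaptation algorithms, even when source and target inputs have the same distribution.

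## 1. Introduction

Unsupervised domain adaptation (UDA) uses labeled source data and unlabeled target data to build a classifier for the target. Its theory bounds the clean target error [1, 2]. Robust UDA asks that the prediction also survive every small perturbation of the input.

Yang, Lee and Kim [3] study this problem and propose the algorithm TAROT. Their strongest baseline is pseudo labeling: an ordinary UDA model labels the target inputs, and a student is adversarially trained on those labels. They argue informally that this may not be enough, and they add a robust alignment term. Their generalization bound contains a local Lipschitz term that does not shrink with the sample size, and it has no matching lower bound. This leaves a basic question:

*Once ordinary adaptation has reached target error $\tau$, what robust target error can be guaranteed without target labels, and does pseudo labeling reach it?*

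Let $\eta$ be the robust error of the best classifier in the class. Pseudo labeling guarantees $\eta+2\tau$, so it may double the damage done by the domain shift. That guarantee is empty once $\tau\ge1/2$, and most of the DomainNet clean accuracies reported in [3] are below one half. One might hope that a better method achieves $\tau+O(\eta)$. We show that the doubling can be removed but that this hope is false: the two errors interact through their geometric mean.

Our contributions are the following. All guarantees concern expected robust risk.

- **Exact value for two classes.** We determine the minimax robust risk for all $\eta,\tau\in(0,1)$, and every achievable guarantee of the form $a\eta+(1+\gamma)\tau$ (Theorem 1).
- **Many classes.** For $\tau\le1/2$, the worst-case excess over the teacher is $\Theta(\eta+\sqrt{\eta\tau})$. For weaker teachers, our bounds match up to a factor $O(\sqrt{\ln(1/(1-\tau))})$ (Theorem 2).
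- **A reduction from robust to ordinary UDA.** Given the bounds $\eta$ and $\tau$, a voting algorithm attains the many-class upper bound from unlabeled samples, up to a vanishing term. If the robust loss class has finite VC dimension, polynomially many calls to an exact adversarial training oracle suffice (Theorem 3). For finite classes, one student can also serve all domains in a pooled sample (Theorem 4).
- **Pseudo labeling is not sufficient.** Even at $\eta=0$, its worst-case risk is $\min\{1,2\tau\}$. Any method that returns a member of the benchmark class has worst-case risk at least $2\tau-\tau^2$ (Proposition 1).

## 2. Preliminaries

### 2.1 Adversarial Training

Let $\mathcal X$ be the input space and $\mathcal Y$ a set of $C\ge2$ labels. The attacker may replace $x$ by any point of a set $\mathcal U(x)\ni x$, such as an $\ell_p$ ball of radius $\varepsilon$. For a classifier $h$, write $h[x]=j$ if $h$ equals $j$ throughout $\mathcal U(x)$, and $h[x]=*$ if $h$ is not constant there. The clean and robust risks on a distribution $\mathcal T$ are
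$$\mathcal R_{\mathcal T}(h)=\Pr(h(X)\ne Y),\qquad \mathcal R^{\rm rob}_{\mathcal T}(h)=\Pr(h[X]\ne Y).$$
We assume that all events considered are measurable.

A *student* is a random classifier $g$, evaluated by $\mathbb E\,\mathcal R^{\rm rob}_{\mathcal T}(g)$. The expectation lies outside the attack, so no randomness is hidden from the attacker.

Call a class $\mathcal H$ *$k$-learnable* if some algorithm has the following property. Given $k$ examples from any distribution on which a member of $\mathcal H$ has zero robust risk, it returns, with probability at least $1/2$, a classifier of robust risk at most $1/3$. Every robustly PAC learnable class is $k$-learnable for some $k$. For $C=2$ and VC dimension $d\ge1$, one can take $k=O(d)$ for every $\mathcal U$ [4, 5].

### 2.2 Unsupervised Domain Adaptation

The *teacher* $t:\mathcal X\to\mathcal Y$ is the output of any ordinary UDA method. It need not be robust or belong to $\mathcal H$. The student receives $t$ and fresh unlabeled inputs from the target $\mathcal T$. *Pseudo labeling* returns a minimizer over $\mathcal H$ of the robust disparity $\Pr(h[X]\ne t(X))$ of [3].

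**Definition 1 (Minimax Robust Risk).** A *problem* is a tuple $(\mathcal X,\mathcal Y,\mathcal U,\mathcal H,\mu,t)$, where $\mathcal H$ is finite and $\mu$ is a finitely supported distribution on $\mathcal X$. A target $\mathcal T$ is *admissible* if its input marginal is $\mu$ and
$$\mathcal R_{\mathcal T}(t)\le\tau,\qquad \min_{h\in\mathcal H}\mathcal R^{\rm rob}_{\mathcal T}(h)\le\eta .$$
Set
$$V(\eta,\tau)=\sup_{\text{problems}}\ \inf_{g}\ \sup_{\mathcal T\text{ admissible}}\mathbb E\,\mathcal R^{\rm rob}_{\mathcal T}(g).$$
Define $V_2$ in the same way with $C=2$.

Here the student knows $\mu$, which models unlimited unlabeled data. Section 4.2 treats general distributions and infinite classes.

## 3. Related Works

Robust self-training originates in semi-supervised learning [6, 7]. Pseudo labels are used for robust UDA in [8, 9, 10]. DART [11] and TAROT [3] bound the robust target risk through adversarial versions of domain discrepancies, and Deng et al. [12] study the associated Rademacher complexity. These works do not determine the best attainable risk.

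The closest theoretical work is that of Attias, Hanneke and Mansour [13]. They analyze pseudo labeling with a few labels from the test distribution. They obtain error $3\eta$ and show that a factor below $3/2$ is impossible at that label budget. The bound $\eta+2\tau$ is the triangle inequality behind such analyses, and it also follows from Proposition 2 of [3]. To our knowledge, it is the best previously published guarantee that depends only on $\eta$ and $\tau$.

Under additional expansion assumptions, a student can improve on its teacher [14]. We make no such assumption. Improper learning is known to be necessary for supervised robust learning [15], and randomized hypotheses are known to help against corrupted training data [16]. Balsubramani and Freund [17] use a game over unknown labelings to aggregate classifiers for the clean loss.

## 4. Proposed Method

This section states the results and the algorithm. The proofs are in Section 7.

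### 4.1 The Minimax Robust Risk

**Definition 2 (Price of Robustness).** For $e,e'\in[0,1/2)$, let
$$\eta_{e,e'}=\frac{1-e-e'}{1-e},\qquad \tau_{e,e'}=\frac e{1-2e}+\frac{e'}{1-2e'} .$$
Let $\mathcal A$ be the set of $(a,\gamma)\in[0,\infty)^2$ such that $a\eta_{e,e'}+\gamma\tau_{e,e'}\ge1$ for all $e,e'$. Define
$$\Pi(\eta,\tau)=\inf_{(a,\gamma)\in\mathcal A}(a\eta+\gamma\tau).$$

**Theorem 1 (Two Classes).** *For all $\eta,\tau\in(0,1)$,*
$$V_2(\eta,\tau)=\min\Big\{\frac12,\ \tau+\Pi(\eta,\tau)\Big\},\qquad \frac\eta2\le\Pi(\eta,\tau)-\sqrt{\frac{\eta\tau}2}\le\eta .$$
*For each $(a,\gamma)\in\mathcal A$ and each finite binary class $\mathcal H$, a student trained on $m$ unlabeled points satisfies, for every $\mathcal T$,*
$$\mathbb E\,\mathcal R^{\rm rob}_{\mathcal T}(g)\le(1+\gamma)\mathcal R_{\mathcal T}(t)+a\min_{h\in\mathcal H}\mathcal R^{\rm rob}_{\mathcal T}(h)+(a+\gamma+2)\sqrt{\frac{\ln|\mathcal H|}{2m}}.\tag{1}$$
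*No nonnegative pair outside $\mathcal A$ admits such a guarantee on all problems with a remainder tending to zero.*

For example, take $\tau=0.2$ and $\eta=0.01$. The minimax risk lies between $0.236$ and $0.242$, while pseudo labeling can have risk arbitrarily close to $0.4$.

Write $\phi(v)=v\ln(1/v)$ with $\phi(0)=0$. Note that $\phi(1-\tau)\le\tau$.

**Theorem 2 (Many Classes).** *For all $\eta,\tau\in(0,1)$,*
$$\frac13\min\Big\{1-\tau,\ \eta+\sqrt{\eta\min(\tau,1-\tau)}\Big\}\le V(\eta,\tau)-\tau\le36\eta+17\sqrt{\eta\,\phi(1-\tau)} .$$
*In particular, $V(\eta,\tau)=\tau+\Theta(\eta+\sqrt{\eta\tau})$ for $\tau\le1/2$.*

The upper bound is useful for weak teachers too. A teacher of clean accuracy $\alpha\le1/2$ yields a student of robust accuracy $(1-o(1))\alpha$ whenever $\eta=o(\alpha/\ln(1/\alpha))$.

### 4.2 Generalization bound

**Theorem 3 (From Ordinary to Robust UDA).** *Let $C$, $\mathcal U$ and $\mathcal T$ be arbitrary, and let $\eta,\tau\in(0,1)$ be known. Suppose $\mathbb E\,\mathcal R_{\mathcal T}(t)\le\tau$ and $\inf_{h\in\mathcal H}\mathcal R^{\rm rob}_{\mathcal T}(h)\le\eta$. From $t$ and independent unlabeled target points, one can construct a student with*
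$$\mathbb E\,\mathcal R^{\rm rob}_{\mathcal T}(g)\le\tau+17\sqrt{\bar\eta\,\phi(1-\tau)}+36\bar\eta,\qquad\bar\eta=\eta+\xi,\tag{2}$$
*in each of the following cases.*

*(a) $\mathcal H$ is finite, $m$ points are used, and $\xi=\ln|\mathcal H|/m$.*

*(b) $\mathcal H$ is $k$-learnable, $2m\ge4$ points are used, and $\xi=O(k\ln(mC)\ln m/m)$.*

*(c) The class $\{(x,y)\mapsto\mathbf 1\{h[x]=y\}:h\in\mathcal H\}$ has VC dimension $D$, and $\xi\in(0,1)$ is arbitrary. The algorithm uses $\mathrm{poly}(C,D,1/\xi)$ points and $O(C^2/\xi^4)$ calls to an oracle that exactly minimizes a nonnegatively weighted empirical robust risk over $\mathcal H$.*

Any bound on the expected clean target risk can serve as $\tau$, including those obtained from [1, 2]. It enters (2) with leading coefficient one, and no Lipschitz constant or robust discrepancy is needed.

The coefficient matters most when adaptation is repeated. Iterating $\eta+2\tau$ over $K$ domains gives a bound exponential in $K$, as does the analysis of gradual self-training in [18]. Iterating (2) gives a quadratic one.

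**Corollary 1.** *Let $\mathcal T_1,\dots,\mathcal T_K$ each satisfy $\inf_{\mathcal H}\mathcal R^{\rm rob}_{\mathcal T_i}\le\eta$. Suppose consecutive domains can be coupled so that $Y_{i+1}=Y_i$ and $X_{i+1}\in\mathcal U(X_i)$. If $\mathcal R_{\mathcal T_1}(t)\le\tau$, then applying Theorem 3 on each domain in turn gives expected robust risk at most $(\sqrt\tau+9K\sqrt{\bar\eta})^2$ on $\mathcal T_K$.*

The authors of [3] also seek a single model that is robust on several domains. Let $\mathcal T$ now be a pooled distribution, and describe the domains by a family $\mathcal G$ of possibly overlapping subsets of $\mathcal X$. Let $\partial G$ be the set of $x$ for which $\mathcal U(x)$ meets both $G$ and its complement.

**Theorem 4 (One Student for All Pooled Domains).** *Let $\mathcal H$ and $\mathcal G$ be finite and let $\gamma\in(0,1]$. One student, trained on $m$ unlabeled points from $\mathcal T$, satisfies for every $G\in\mathcal G$ of positive mass*
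$$\mathbb E\,\mathcal R^{\rm rob}_{\mathcal T|G}(g)\le(1+2\gamma)\mathcal R_{\mathcal T|G}(t)+\frac{35}\gamma\left(\min_{h\in\mathcal H}\mathcal R^{\rm rob}_{\mathcal T|G}(h)+\frac{\mathcal T(\partial G)+\ln(|\mathcal H||\mathcal G|)/m}{\mathcal T(G)}\right).$$

Each domain is compared with its own best classifier, and none of the risks needs to be known.

### 4.3 Two insights

**Pseudo labeling is not sufficient.** Theorem 2 gives $V(\eta,\tau)\to\tau$ as $\eta\to0$. The usual approaches do not have this property.

**Proposition 1.** *Let $\tau\in(0,1)$. Pseudo labeling has robust risk at most $\eta+2\tau$. Already for $\eta=0$, the following hold.*

*(a) Its worst-case risk is $\min\{1,2\tau\}$, even if it minimizes over all classifiers.*

*(b) Every method whose student lies in $\mathcal H$ has worst-case expected risk at least $2\tau-\tau^2$.*

*(c) For $\tau\le1/2$, there is a problem on which every student, for some admissible target, has risk at least $2\tau$ with probability at least $1/2$.*

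Part (b) explains why our student is a vote. Part (c) explains why it is random and why the guarantee is in expectation.

**Alignment cannot remove the cross term.** In any of our lower-bound problems, let the source be the law of $(X,t(X))$ with $X\sim\mu$. The source and target inputs then have identical distributions, and returning the source labeling gives clean target error at most $\tau$. The data seen by a UDA algorithm have the same law for every admissible target. The lower bounds of Theorems 1 and 2 therefore apply to every UDA algorithm at every sample size. They already hold on the real line with $\mathcal U(x)=[x-\varepsilon,x+\varepsilon]$.

### 4.4 Learning Algorithm

The algorithm keeps weights on a finite set $\mathcal E$ of *experts* $h:\mathcal X\to\mathcal Y\cup\{\bot\}$, where $\bot$ means abstention. An expert gains weight if, were it the truth, the teacher would be beating the student. It loses weight where it is not robust. Neither test needs a target label.

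Fix $\alpha,\gamma\in(0,1]$ with $2\gamma\ln(1/\alpha)\le1$, and put
$$\beta=1+\frac3\gamma,\qquad\lambda=\frac\gamma{32},\qquad\psi(v)=\alpha+\Big(\ln\frac1\alpha-1\Big)v .$$
The function $\psi$ is the tangent to the concave function $\phi$ at $\alpha$, so $\psi\ge\phi\ge0$ on $[0,1]$.

Let $(E_j)_{j\in\mathcal Y}$ be independent standard exponential variables. For a nonzero vector $q\ge0$ of votes, define
$$J(q)=\arg\min_{j:\ q_j\ge\frac12\max_iq_i}E_j/q_j^\beta ,$$
and let $J(0)$ be a fixed label.

For $p\in[0,\infty)^{\mathcal Y}$ and $s\ge0$, write $p_{\max}=\max_jp_j$. Set $u=0$ if $p_{\max}\le4s$, and otherwise set
$$u_j=e^{-4\beta s/p_{\max}}\,\frac{p_j^\beta}{\sum_ip_i^\beta}\,\mathbf 1\{p_j\ge\tfrac58p_{\max}\}.\tag{3}$$
Lemma 7 shows that $u_j$ is a lower bound on the probability of robustly predicting $j$. At an input $x$, define
$$r_j=\mathbf 1\{t(x)=j\}-u_j-\gamma\psi(\mathbf 1\{t(x)=j\}),\qquad M(h)=\begin{cases}1+\lambda r_j&h[x]=j\in\mathcal Y,\\1&h[x]=\bot,\\1/2&h[x]=*.\end{cases}\tag{4}$$
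Since $0\le\gamma\psi\le1$ on $[0,1]$, we have $r_j\in[-2,1]$.

> **Algorithm 1: Stable Voting**
>
> **Input:** experts $\mathcal E$, teacher $t$, unlabeled points $x_1,\dots,x_m$, parameters $\alpha,\gamma$.
>
> 1. Set $w_1(h)=1$ for every $h\in\mathcal E$.
> 2. For $i=1,\dots,m$, let $p_j$ be the total $w_i$-weight of the experts with $h[x_i]=j$, and let $s$ be that of the experts with $h[x_i]=*$. Compute (3) and (4) at $x_i$, and set $w_{i+1}(h)=w_i(h)M(h)$.
> 3. Draw $I$ uniformly from $\{1,\dots,m\}$, and draw $(E_j)$.
>
> **Output:** $g(z)=J(q(z))$, where $q_j(z)=\sum_{h:\,h(z)=j}w_I(h)$.

For two classes, the exact constants come from a different voting rule, given in Lemma 6.

## 5. Conclusions and Future Works

For teachers with error $\tau\le1/2$, the worst-case price of robustness in UDA is of order $\eta+\sqrt{\eta\tau}$, and for two classes it is known exactly. Randomized votes attain it, while pseudo labeling does not.

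For very weak teachers, a factor $\sqrt{\ln(1/(1-\tau))}$ still separates our bounds. We have not optimized the many-class constants, and we do not claim that the sampling terms are optimal. The results are theoretical, and the behavior of the method with approximate adversarial training remains to be studied.

---

# Supplementary Material

## 6. Novelty Summarization

The new results are the exact binary value, the square-root law, and the label-free reduction that attains it. Their key steps are the three-point construction of Lemma 5 and the pointwise inequalities of Lemmas 6 and 7.

Several tools are borrowed. Exponential clocks come from multiway cut rounding [19], and power weights are a known soft maximum [20]. The weight update is the Prod rule [21] with abstaining experts [22]. The function in Lemma 6 is a one-sided McShane extension. Lemma 9 combines robust boosting and compression [15] with the enumeration of labelings in [23].

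## 7. Theoretical Results

### 7.1 Auxiliary Lemmas

**Lemma 1 (Exponential weights [24, Theorem 2.2]).** *Consider $N$ experts and $m$ rounds of adaptively chosen gains lying in an interval of length $B$. Exponential weights chooses distributions $Q_i$ from the past gains so that each expert's total gain exceeds the total $Q_i$-expected gain by at most $B\sqrt{m\ln N/2}$.*

**Lemma 2 (Online conditional gradient [25]).** *Consider a compact convex set of Euclidean diameter $\Delta$ and $n$ affine gains with gradient norms at most $L$. A deterministic algorithm with one linear optimization per round has regret $O(\Delta Ln^{3/4})$. Its iterates are convex combinations, with predetermined coefficients, of the starting point and the earlier optimizers.*

**Lemma 3 (Massart and Sauer [26, Chapter 3]).** *Suppose a class of $[0,1]$-valued functions has at most $N$ restrictions to any $m$ points. Then the expected largest excess of an empirical mean over its true mean is at most $2\sqrt{2\ln N/m}$. A binary class of VC dimension $D$ has at most $(m+1)^D$ restrictions to $m$ points.*

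### 7.2 Proofs for Two Classes

All lower bounds use the real line with $\mathcal U(x)=[x-\varepsilon,x+\varepsilon]$. A *block* consists of finitely many weighted points, a teacher, and a random pair $(y,h)$. Here $y$ labels the points and $h$ is a benchmark classifier. The pair takes finitely many values with rational probabilities.

A block has three statistics:

- the expected teacher error;
- the expected robust risk of the benchmark;
- the *value*, which is the smallest expected robust risk of any fixed classifier.

All three scale with the weights. They add when independent blocks are placed far apart.

**Lemma 4.** *Suppose a block of total mass one has teacher error at most $\tau$, benchmark risk at most $\eta$, and value at least $v$. Then $V(\eta,\tau)\ge v$. If $C=2$, then $V_2(\eta,\tau)\ge v$.*

*Proof.* Write the random pair as a uniform choice from $(y_i,h_i)_{i\in\mathbb Z_n}$, allowing repetitions. Place $n$ copies of the block far apart, each with mass $1/n$. Target $i$ labels copy $l$ by $y_{i+l}$, and the $i$-th member of $\mathcal H$ acts as $h_{i+l}$ near copy $l$.

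Each target uses every pair exactly once, so it is admissible. For uniform $i$, each copy sees a uniform pair. Every classifier therefore has average risk at least $v$ over the $n$ targets. ∎

**Lemma 5 (Bridge).** *For rational $e,e'\in[0,1/2)$, there is a block with teacher error $\tau_{e,e'}$, benchmark risk $\eta_{e,e'}$, total mass $2(1+\tau_{e,e'})$, and value at least $1+\tau_{e,e'}$.*

*Proof.* Give the points $-2\varepsilon,0,2\varepsilon$ the masses
$$\frac1{1-2e}-\frac1{1-e},\qquad\frac1{1-e},\qquad\frac1{1-2e'} .$$
The teacher predicts $(+,+,-)$. The true labeling is $(-,-,-)$ with probability $e$, is $(+,+,+)$ with probability $e'$, and is $(+,+,-)$ otherwise.

In the first two cases the benchmark is the correct constant. In the third it is a threshold at zero, which fails only at the middle point. The total mass, teacher error and benchmark risk are then as stated.

The teacher predicts the most likely label at each point, so no classifier does better than it at any point. Consider the behavior of a classifier on the middle ball, which meets both other balls.

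- If it is constantly $+$, it cannot be robustly $-$ at the right point. Its excess error there is at least $(1-2e')/(1-2e')=1$.
- If it is constantly $-$, it cannot be robustly $+$ at the left or middle point. Its excess error on these is at least $(1-2e)/(1-2e)=1$.
- Otherwise it always fails at the middle point. Its excess error there is $(1-e)/(1-e)=1$. ∎

The next lemma shows that bridges are the only obstruction.

**Lemma 6 (Binary vote).** *Let $(a,\gamma)\in\mathcal A$. To each distribution $Q$ on binary classifiers one can associate a random classifier $g_Q$ with the following property. For every $x$ and every random pair $(h,y)$ with $h\sim Q$, drawn independently of $g_Q$,*
$$\Pr(g_Q[x]\ne y)\le(1+\gamma)\min_{j=\pm}\Pr(y\ne j)+a\Pr(h[x]\ne y).$$

*Proof.* Put $b(e)=\gamma e/(1-2e)$ for $e\in[0,1/2)$. For $v,w\in[0,1]$, put $d(v,w)=0$ if $w\le v$, and otherwise
$$d(v,w)=\frac{a(w-v)}{\max\{1-v,w\}}=a\min\Big\{\frac{w-v}{1-v},\frac{w-v}w\Big\}.$$
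This function is nonincreasing in $v$ and nondecreasing in $w$.

For $v\le w$ and any $e$, we have $d(e,w)\le d(e,v)+d(v,w)$. If $e\le v$, this holds because passing to a subinterval can only decrease the denominator. If $e>v$, it follows from monotonicity.

Define
$$F(v)=\min\Big\{1,\ \inf_{0\le e<1/2}\big(b(e)+d(e,v)\big)\Big\}.$$
Then $F:[0,1]\to[0,1]$ is nondecreasing, and
$$F(w)-F(v)\le d(v,w)\qquad(v\le w).\tag{5}$$
Moreover,
$$F(v)\le b(v)\quad(v<1/2),\qquad1-F(v)\le b(1-v)\quad(v>1/2).\tag{6}$$
The first inequality follows by taking $e=v$. For the second, apply the condition defining $\mathcal A$ to both $(e,1-v)$ and $(1-v,e)$. This gives $b(e)+b(1-v)+d(e,v)\ge1$ for every $e<1/2$.

Draw $\Theta$ uniformly from $(0,1)$. Let $g_Q(z)=-$ exactly when $F(q(z))>\Theta$, where $q(z)=\Pr_{h\sim Q}(h(z)=-)$.

Fix $x$ and the law of $(h,y)$. Put $v=\Pr(y=-)$ and $\nu_\pm=\Pr(y=\pm,\ h[x]\ne y)$. Every $z\in\mathcal U(x)$ satisfies $v-\nu_-\le q(z)\le v+\nu_+$. Hence, by (5),
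$$\begin{aligned}\Pr(g_Q[x]\ne y)&\le(1-v)F(v+\nu_+)+v\big(1-F(v-\nu_-)\big)\\&\le(1-v)F(v)+v\big(1-F(v)\big)+a(\nu_++\nu_-).\end{aligned}$$
For $v\le1/2$, the first two terms sum to $v+(1-2v)F(v)$. For $v\ge1/2$, they sum to $1-v+(2v-1)(1-F(v))$. By (6), the sum is at most $(1+\gamma)\min(v,1-v)$ in both cases. ∎

**Proof of Theorem 1.**

*Upper bound.* For $(a,\gamma)\in\mathcal A$, define
$$\rho_Q(h,x)=\max_{y=\pm}\Big\{\Pr(g_Q[x]\ne y)-a\mathbf 1\{h[x]\ne y\}-(1+\gamma)\mathbf 1\{t(x)\ne y\}\Big\}.$$
This quantity uses no target label and lies in an interval of length $a+\gamma+2$. Apply Lemma 6 with $y$ equal to the maximizing label for $h$. It gives $\mathbb E_{h\sim Q}\,\rho_Q(h,x)\le0$ for every $x$.

Run exponential weights on $\mathcal H$ with gains $\rho_{Q_i}(\cdot,x_i)$. By Lemma 1, every $h\in\mathcal H$ satisfies
$$\frac1m\sum_i\rho_{Q_i}(h,x_i)\le(a+\gamma+2)\sqrt{\ln|\mathcal H|/(2m)} .$$
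Bound each maximum from below by its value at the true label $y_i$, and take expectations. Since $Q_i$ is independent of $(x_i,y_i)$, the student $g_{Q_I}$ with uniform $I$ satisfies (1).

A student who knows $\mu$ can simulate arbitrarily many samples, so $V_2\le\tau+\Pi$. A uniformly random constant classifier gives $V_2\le1/2$.

*Lower bound.* Fix $0<\pi<\Pi(\eta,\tau)$. Let $\mathcal K$ be the convex hull of the points $(\eta_{e,e'},\tau_{e,e'})$ with rational parameters, plus the nonnegative quadrant. We claim that $(\eta,\tau)/\pi\in\mathcal K$.

Otherwise, a separating line gives a nonzero pair $(a,\gamma)\ge0$ such that
$$(a\eta+\gamma\tau)/\pi\le a\eta_{e,e'}+\gamma\tau_{e,e'}$$
for all rational parameters, and by continuity for all parameters. Scale the pair so that the left side equals one. Then $(a,\gamma)\in\mathcal A$ and $a\eta+\gamma\tau=\pi<\Pi$, a contradiction.

We can therefore scale finitely many bridges by factors summing to $\pi$ so that their total benchmark risk is at most $\eta$ and their total teacher error is some $\tau'\le\tau$. Their total mass is $2(\pi+\tau')$, and their value is at least half of that.

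Add a point of mass $2(\tau-\tau')$ with a uniformly random label and a correct constant benchmark. The resulting block has mass $2(\pi+\tau)$, teacher error $\tau$, and value at least $\pi+\tau$.

If the mass exceeds one, scale it down to one, which leaves value at least $1/2$. Otherwise, put the remaining mass on an *easy point*, whose fixed label is predicted correctly by both teacher and benchmark. Lemma 4 gives $V_2\ge\min\{1/2,\tau+\pi\}$. Let $\pi\uparrow\Pi$.

If a nonnegative pair lies outside $\mathcal A$, some rational bridge has $a\eta_{e,e'}+\gamma\tau_{e,e'}<1$. Normalizing that bridge and applying the construction of Lemma 4 rules out (1) with any vanishing remainder.

*Estimates for $\Pi$.* Put $\sigma=1-2e$, $\sigma'=1-2e'$ and $\kappa=2\sigma\sigma'/(\sigma+\sigma')$. Abbreviate $(\eta_{e,e'},\tau_{e,e'})$ to $(\eta_0,\tau_0)$. Then
$$\eta_0=\frac{\sigma+\sigma'}{1+\sigma},\qquad1-\eta_0=\frac{1-\sigma'}{1+\sigma},\qquad\tau_0=\frac1\kappa-1 .$$
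Membership in $\mathcal A$ need only be checked for $\sigma\ge\sigma'$, since this ordering gives the smaller $\eta_0$ and the same $\tau_0$. Using $\sigma+\sigma'\ge2\kappa$ and $\kappa\le2\sigma'/(1+\sigma')$, we obtain
$$\frac{\eta_0\tau_0}2\ge\frac{1-\kappa}{1+\sigma}\ge\frac{1-\sigma'}{(1+\sigma)^2}\ge(1-\eta_0)^2 .$$
Thus $\gamma\tau_0+\eta_0/(8\gamma)\ge\sqrt{\eta_0\tau_0/2}\ge1-\eta_0$. This shows that $(1+1/(8\gamma),\gamma)\in\mathcal A$ for every $\gamma>0$. Optimizing over $\gamma$ gives $\Pi\le\eta+\sqrt{\eta\tau/2}$.

For $\sigma=\sigma'\in(0,1)$, we have $\eta_0\tau_0/2=1-\eta_0$, and the ratio $\eta_0/\tau_0=2\sigma^2/(1-\sigma^2)$ takes every positive value. So we may write $(\eta,\tau)=\pi(\eta_0,\tau_0)$ for some $\pi>0$. Then $\Pi\ge\pi$ and $\pi^2-\eta\pi=\eta\tau/2$. Hence
$$\Pi\ge\frac\eta2+\sqrt{\frac{\eta^2}4+\frac{\eta\tau}2}\ge\frac\eta2+\sqrt{\frac{\eta\tau}2}.\qquad∎$$

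### 7.3 Proofs for Many Classes

**Lemma 7 (Stable vote).** *For all $p\ge0$, $s\ge0$ and every teacher label, the quantities in (3) and (4) satisfy the following.*

*(i) With probability at least $u_j$, we have $J(q)=j$ simultaneously for all $q$ with $p_i\le q_i\le p_i+s$ for every $i$.*

*(ii) $\sum_jp_jr_j\le16s/\gamma$.*

*Proof.* Both claims are trivial for $p=0$. Otherwise, write $\pi_j=p_j^\beta/\sum_ip_i^\beta$ and $\kappa=e^{4\beta s/p_{\max}}$.

(i) We may assume $s<p_{\max}/4$ and $p_j\ge\frac58p_{\max}$. Every allowed $q$ has $p_{\max}\le\max_iq_i\le\frac54p_{\max}$, so $j$ is always eligible in the definition of $J$.

Any eligible label $i$ has $p_i\ge p_{\max}/2-s\ge p_{\max}/4$. Hence
$$q_i^\beta\le p_i^\beta(1+4s/p_{\max})^\beta\le\kappa p_i^\beta .$$
So $j$ wins for every allowed $q$ provided that $E_j/p_j^\beta<E_i/(\kappa p_i^\beta)$ for all $i\ne j$ with $p_i>0$. This event has probability
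$$\frac{p_j^\beta}{p_j^\beta+\kappa\sum_{i\ne j}p_i^\beta}\ge\frac{\pi_j}\kappa=u_j .$$

(ii) The claim is homogeneous in $(p,s)$, so assume $\sum_jp_j=1$. We first show that
$$A:=\sum_jp_ju_j\ge p_{\max}-\gamma\phi(p_{\max})-4\beta s.\tag{7}$$
If $p_{\max}\le4s$, the right side is nonpositive. Otherwise, let $Z_b=\sum_jp_j^b$. The function $b\mapsto\ln Z_b$ is convex and vanishes at $b=1$. Therefore
$$\sum_j\pi_jp_j=\frac{Z_{\beta+1}}{Z_\beta}\ge Z_\beta^{1/(\beta-1)}\ge p_{\max}^{1+\gamma/3}\ge p_{\max}-\frac\gamma3\phi(p_{\max}).$$
For $0\le v\le p_{\max}$, we have $p_{\max}-v\mathbf 1\{v\ge\frac58p_{\max}\}\le3(p_{\max}-v)$. Averaging this under $\pi$ gives $\kappa A\ge p_{\max}-\gamma\phi(p_{\max})$. Also $\kappa A\le p_{\max}$, so
$$\kappa A-A\le p_{\max}(1-1/\kappa)\le4\beta s .$$
This proves (7).

The function $v-\gamma\phi(v)$ is convex and vanishes at zero. Its value at $p_{t(x)}\in[0,p_{\max}]$ is thus at most $\max\{0,\ p_{\max}-\gamma\phi(p_{\max})\}\le A+4\beta s$. Since $\psi$ is affine and $\psi\ge\phi$,
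$$\sum_jp_jr_j=p_{t(x)}-\gamma\psi(p_{t(x)})-A\le4\beta s\le16s/\gamma.\qquad∎$$

**Lemma 8 (From weights to accuracy).** *Let $(x,y,u)$ have any joint law with $u\in[0,1]^{\mathcal Y}$, and define $M$ by (4). Put $\hat\alpha=\Pr(t(x)=y)$. If an expert $h$ and a number $\zeta\ge0$ satisfy*
$$\Pr(h[x]\ne y)+\mathbb E\ln M(h)\le\zeta,$$
*then*
$$\mathbb E\,u_y\ge\hat\alpha-2\gamma\psi(\hat\alpha)-35\zeta/\gamma .$$

*Proof.* We always have
$$\ln M(h)\ge\lambda r_y-\lambda^2r_y^2-\mathbf 1\{h[x]\ne y\}.$$
If $h[x]=y$, this is the inequality $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$. Otherwise it follows from $M(h)\ge1/2$ and $\lambda r_y\le1/32$. Hence $\mathbb E r_y\le\lambda\mathbb E r_y^2+\zeta/\lambda$.

Put $\Delta=\mathbf 1\{t(x)=y\}-u_y$ and $\bar\Delta=\mathbb E\Delta$. We may assume $\bar\Delta\ge0$. The positive and negative parts of $\Delta$ have means at most $\hat\alpha$ and $1-\hat\alpha$, respectively. Concavity gives $\phi(v)\ge(\ln2)\min(v,1-v)$. Therefore
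$$\mathbb E|\Delta|\le2\min(\hat\alpha,1-\hat\alpha)+\bar\Delta\le3\psi(\hat\alpha)+\bar\Delta .$$
Since $r_y^2\le2|r_y|$ and $\gamma\le1$, it follows that $\mathbb E r_y^2\le8\psi(\hat\alpha)+2\bar\Delta$. Substituting this and $\mathbb E r_y=\bar\Delta-\gamma\psi(\hat\alpha)$ gives
$$\frac{15}{16}\bar\Delta\le\frac54\gamma\psi(\hat\alpha)+\frac{32\zeta}\gamma ,$$
which implies the claim. ∎

**Lemma 9 (Experts from unlabeled data).** *Let $\mathcal H$ be $k$-learnable and let $m\ge2$. From $m$ unlabeled points, one can construct a set $\mathcal E$ of classifiers with $\ln|\mathcal E|=O(k\ln(mC)\ln m)$ and*
$$\mathbb E\min_{h\in\mathcal E}\mathcal R^{\rm rob}_{\mathcal T}(h)\le\inf_{h\in\mathcal H}\mathcal R^{\rm rob}_{\mathcal T}(h)+O\big(k\ln(mC)\ln m/m\big).$$

*Proof.* Put $n=\lceil18\ln m\rceil$ and $L=\lceil\log_2(mn)\rceil$. We may assume $m\ge2kn$, since the risk bound is otherwise trivial. For each of $n$ rounds, draw $L$ independent random seeds for the learner.

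A *description* specifies, for each round, $k$ sample indices, $k$ labels and one seed. It defines the plurality vote of the $n$ resulting outputs of the learner, which we extend arbitrarily to all input tuples. Let $\mathcal E$ consist of these votes. There are $N=((mC)^kL)^n$ descriptions.

Fix $h^*\in\mathcal H$. For the analysis, reveal the true labels, and let $B$ consist of the sample examples on which $h^*$ is robustly correct. We show that, with probability at least $1-1/m$, some vote is robustly correct on all of $B$. We may assume that $B$ is nonempty.

Give each example in $B$ weight one. In each round, choose a seed and a $k$-tuple from $B$ whose output has weighted robust error at most $1/3$. Then double the weights of the examples on which this output fails. The weights depend only on earlier seeds, and each new seed admits such a tuple with probability at least $1/2$. So all rounds succeed with probability at least $1-n2^{-L}\ge1-1/m$.

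The final total weight is at most $m(4/3)^n<2^{n/2}$. Each example of $B$ is therefore handled robustly in more than half of the rounds, and the vote is robustly correct on it.

Now fix the seeds and a description, with vote $h$. At least $m/2$ sample examples are independent of $h$. If the event $\{h^*[X]=Y\ne h[X]\}$ has mass above $\delta$, they all miss it with probability at most $e^{-\delta m/2}$. A union bound over descriptions, integrated over $\delta$, bounds the expected excess risk by $2(\ln N+1)/m+1/m$. The set $\mathcal E$ does not depend on $h^*$, so we may take the infimum over $h^*$. ∎

Applying (1) to this set $\mathcal E$ on a second sample extends the binary guarantee to every $k$-learnable class, with a vanishing remainder.

**Proof of Theorem 3.** Set
$$\alpha=1-\tau,\qquad\gamma=\min\big\{1,\ 4\sqrt{\bar\eta/\phi(\alpha)}\big\}.$$
If $2\gamma\ln(1/\alpha)>1$, then $8\sqrt{\bar\eta\phi(\alpha)}>\alpha$ and (2) is trivial. Otherwise the parameters are allowed.

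The bound of Lemma 8 is affine in $(\hat\alpha,\zeta)$ and increasing in $\hat\alpha$. We may therefore apply it conditionally on the teacher and the experts, and then average. Whenever the mean of $\zeta$ is at most $\bar\eta$, this gives
$$1-\mathbb E\,u_y\le\tau+2\gamma\phi(\alpha)+\frac{35\bar\eta}\gamma\le\tau+17\sqrt{\bar\eta\phi(\alpha)}+35\bar\eta.\tag{8}$$

(a) Run Algorithm 1 with $\mathcal E=\mathcal H$. In each round, the total weight changes by $\lambda\sum_jp_jr_j-s/2$. This is nonpositive by Lemma 7(ii). Writing $M_i$ for the multiplier of round $i$, every expert therefore satisfies
$$\frac1m\sum_{i=1}^m\ln M_i(h)\le\frac{\ln|\mathcal E|}m.\tag{9}$$
For $z\in\mathcal U(x_i)$, the votes of round $i$ satisfy $p_j\le q_j(z)\le p_j+s$. The weights $w_i$ are independent of $(x_i,y_i)$. So Lemma 7(i) shows that the student's expected robust accuracy is at least $\mathbb E\,u_y$, where $(x,y,u)$ comes from a uniformly random round. Apply Lemma 8 to the best expert with $\zeta=\bar\eta$, and then use (8).

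(b) Build $\mathcal E$ from the first $m$ points by Lemma 9. Repeat the argument of (a) on the other $m$ points.

(c) Fix the sample, and let $v_h(l,j)=\mathbf 1\{h[x_l]=j\}$. Let $\mathcal K\subset\mathbb R^{m\times C}$ be the convex hull of all zero-one vectors lying coordinatewise below some $v_h$. Use the inner product $\langle v,v'\rangle=\frac1m\sum_{l,j}v(l,j)v'(l,j)$, under which $\mathcal K$ has diameter at most $\sqrt2$.

One oracle call maximizes a linear function over $\mathcal K$. Replace its negative coefficients by zero, train on the weighted examples $(x_l,j)$ to obtain $h$, and set the corresponding coordinates of $v_h$ to zero.

Given an iterate $p\in\mathcal K$, compute (3) and (4) at each $x_l$ from $p(l,\cdot)$ and $s_l=1-\sum_jp(l,j)$. Use the gain
$$\Gamma(v)=\frac1m\sum_l\Big(\sum_jv(l,j)\big(\tfrac12+\lambda r_{l,j}\big)-\tfrac12\Big).$$
Its gradient has norm at most $\sqrt C$, and $\Gamma(p)\le0$ by Lemma 7(ii). Also, $\Gamma(v_h)$ is the sample average of $M(h)-1$, which is at least the sample average of $\ln M(h)$.

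Run the algorithm of Lemma 2 from a vertex for $n=O(C^2/\xi^4)$ rounds. For every $h\in\mathcal H$, the average of $\ln M(h)$ over rounds and sample points is then at most $\xi$. Apply Lemma 8 to a uniformly random round and sample point, and let $\mathcal R^{\rm rob}_{\mathcal T}(h)$ approach its infimum. This gives (8) for the empirical average of $u_y$.

To define the student, replace each vertex in iterate $i$ by the hypothesis that produced it. This gives a distribution $Q_i$ on $\mathcal H$. Return the vote $J$ under $Q_I$ for a uniform round $I$.

It remains to pass from the sample to the population. Put $\tilde p_i(x)_j=Q_i(h[x]=j)$ and
$$U_j(p)=\Pr\big(J(q)=j\text{ for all probability vectors }q\ge p\big).$$
At any $(x,y)$, the student is robustly correct with probability at least
$$f(x,y)=\frac1n\sum_iU_y(\tilde p_i(x)).$$
At a sample point, $\tilde p_i(x_l)$ dominates row $l$ of iterate $i$. Every probability vector above that row exceeds it by at most $s_l$ in each coordinate. Lemma 7(i) therefore shows that the empirical mean of $f$ is at least the empirical average of $u_y$.

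The function $f$ is determined by the maps $x\mapsto h[x]$ of at most $n$ hypotheses, because the mixing coefficients are predetermined. So such functions have at most $(mC+1)^{Dn}$ restrictions to $m$ points. By Lemma 3, passing to the population costs at most $2\sqrt{2Dn\ln(mC+1)/m}$ in expectation. This is at most $\xi$ for a polynomial $m$. Adding it to (8) gives (2). ∎

**Proof of Theorem 2.** The upper bound is Theorem 3(a) with $m\to\infty$.

For the lower bound, we use easy points and three further blocks of mass one.

- A *hopeless point* has a label that is uniform among the $C-1$ labels other than the teacher's, and a correct constant benchmark. Its teacher error is $1$, its benchmark risk is $0$, and its value tends to $1$ as $C\to\infty$.
- A *crowd* consists of $C$ equally weighted points within distance $\varepsilon$ of one another. They have distinct fixed labels, which the teacher predicts correctly. Its teacher error is $0$, its benchmark risk is at most $1$, and its value is $1-1/C$.
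- A *normalized bridge* with $e=e'=(1-\sigma)/2$ has teacher error $e$, benchmark risk $\sigma^2/(1+\sigma)\le\sigma^2$, and value at least $1/2=e+\sigma/2$.

First take a hopeless point of mass $\tau$ and a crowd of mass $\min(\eta,1-\tau)$. Put the remaining mass on an easy point. Lemma 4, with $C\to\infty$, gives
$$V-\tau\ge\min(\eta,1-\tau).\tag{10}$$
Let $v=\min(\tau,1-\tau)$. If $\eta>v$, then $\eta+\sqrt{\eta v}\le2\eta$, and (10) proves the claim.

If $\eta\le v$, choose a rational $\sigma\in(0,\sqrt{\eta/v}]$. Take a bridge of mass $v$ and a hopeless point of mass $\tau-ve$. Put the remaining mass, which is nonnegative, on an easy point. The teacher error is $\tau$, the benchmark risk is at most $\eta$, and the value is at least $\tau+v\sigma/2-o(1)$ as $C\to\infty$. Hence $V-\tau\ge\frac12\sqrt{\eta v}$. In this case (10) also gives $V-\tau\ge\eta$, so $V-\tau\ge\frac13(\eta+\sqrt{\eta v})$. ∎

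**Proof of Corollary 1.** The coupling gives $\mathcal R_{\mathcal T_{i+1}}(g)\le\mathcal R^{\rm rob}_{\mathcal T_i}(g)$, so each student can serve as the next teacher. The right side of (2) is at most $(\sqrt\tau+9\sqrt{\bar\eta})^2$. The claim follows by induction, and it is trivial once the bound reaches one. ∎

**Proof of Theorem 4.** For $h\in\mathcal H$ and $G\in\mathcal G$, let $h_G$ equal $h$ on $G$ and abstain elsewhere. Run Algorithm 1 on these experts with $\alpha=1$, so that $\psi(v)=1-v$. Inequality (9) and the bounds on the votes hold as before.

Consider a uniformly random round. If $x\notin G$, then $\ln M(h_G)\ge-\mathbf 1\{x\in\partial G\}$. So (9) gives
$$\mathbb E[\ln M(h_G)\mid x\in G]\le\frac{\ln(|\mathcal H||\mathcal G|)/m+\mathcal T(\partial G\setminus G)}{\mathcal T(G)}.$$
We also have
$$\Pr(h_G[x]\ne y\mid x\in G)\le\mathcal R^{\rm rob}_{\mathcal T|G}(h)+\frac{\mathcal T(\partial G\cap G)}{\mathcal T(G)}.$$
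By Lemma 7(i) and independence, the student's expected robust accuracy on $\mathcal T|G$ is at least $\mathbb E[u_y\mid x\in G]$. Apply Lemma 8 conditionally on $x\in G$. ∎

### 7.4 Limits of Pseudo Labeling

**Proof of Proposition 1.** For every classifier, the robust disparity and the robust risk differ by at most $\tau$. Applying this to the pseudo-labeling minimizer and to the best member of $\mathcal H$ gives the bound $\eta+2\tau$.

(a) Take two points with overlapping balls and the same true label. The teacher is wrong on the first, which has mass $\tau$. It is right on the second, which has mass $v<\min(\tau,1-\tau)$. Put the remaining mass on an easy point, and let $\mathcal H$ contain both locally constant labelings of the pair.

No classifier can robustly match the teacher at both points. Every disparity minimizer therefore copies the wrong label throughout the first ball, and so it fails at both points. Its risk is $\tau+v$, which tends to $\min\{1,2\tau\}$.

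(b) Take far-apart points indexed by $b\in\{0,1\}^n$, with the product Bernoulli$(\tau)$ distribution. Use the labels $0,1,\dots,n$ and the constant teacher $0$. Let $h_i$ predict $ib_i$ throughout the ball at $b$, and let $\mathcal H=\{h_1,\dots,h_n\}$.

The target labeled by $h_i$ is admissible. On it, each $h_j$ with $j\ne i$ has risk $\Pr(b_i=1\text{ or }b_j=1)=2\tau-\tau^2$. Averaging over $i$ gives the lower bound $(1-1/n)(2\tau-\tau^2)$. Let $n\to\infty$.

(c) Take two points of mass $\tau$ with overlapping balls and different teacher labels, and put the remaining mass on an easy point. Giving both points the first label is admissible, and so is giving both the second. At a common point of the two balls, the student differs from one of these labels with probability at least $1/2$. For the corresponding target, it then fails at both points. ∎
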